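\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\RR{\mathbb R}\def\Prob{\mathbb P}\def\Expc{\mathbb E}
\def\eps{\varepsilon}\def\dH{\mathsf{d_H}}\def\snr{\mathsf{snr}}
\def\cA{\mathcal A}\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cL{\mathcal L}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bF{\mathbf F}
\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bJ{\mathbf J}
\def\bK{\mathbf K}\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bS{\mathbf S}
\def\bU{\mathbf U}\def\bV{\mathbf V}\def\bW{\mathbf W}\def\bX{\mathbf X}
\def\bY{\mathbf Y}\def\bPi{\bm\Pi}\def\bLam{\bm\Lambda}\def\bXi{\bm\Xi}
\def\bPsi{\bm\Psi}\def\bSig{\bm\Sigma}
\def\Pit{\bPi^{\natural}}\def\PitT{\bPi^{\natural\top}}
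\def\Bt{\bB^{\natural}}\def\Pih{\widehat{\bPi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf The One-Step Estimator for Shuffled Regression at Fixed Rank:\\
Critical Ranks Two and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study shuffled regression $\bY=\Pit\bX\Bt+\bW$, with a Gaussian $n\times p$
design and a signal of fixed rank $r$, and ask for the smallest rank at which
the one-step estimator of Zhang and Li recovers $\Pit$. Their guarantees stop at
an unspecified constant stable rank. For every fixed spectrum we compute the
recovery probability up to $o(1)$, as a function of the noise, the dimension and
the permutation. When the noise is small and a constant fraction of the rows
stay in place, $(i)$ if $p>r$, the estimator fails for $r\le3$, is critical at
$r=4$, and succeeds for $r\ge5$ exactly when $n\gg p^{r/(r-4)}$; $(ii)$ if $p=r$,
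it succeeds at every rank except $r=2$, which is critical. The second case rests
on a geometric theorem. The optimal matching between $n$ Gaussian points in
$\RR^r$ and a rotated copy is exactly correct up to the angle
$\mu_r\sqrt{\pi e/(2r)}\,n^{-1/r}$, and makes linearly many errors just beyond
it. Here $\mu_r$ is the time constant of Euclidean first-passage percolation.
\end{abstract}

\section{Introduction}

In record linkage, de-anonymization and point-set registration, one has to fit a
linear model without knowing which response belongs to which covariate vector.
The standard model is
\begin{equation}\label{eq:model}
\bY=\Pit\bX\Bt+\bW,
\end{equation}
with design $\bX\in\RR^{n\times p}$, signal $\Bt\in\RR^{p\times m}$, noise $\bW$,
and an unknown permutation matrix $\Pit$ that moves $h$ rows.
\citet{ZL20,ZL23a} proposed the \emph{one-step estimator}
\begin{equation}\label{eq:est}
\Pih\in\operatorname*{argmax}_{\bPi}\ \ip{\bPi}{\bY\bY^\top\bX\bX^\top},
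\end{equation}
which solves a single linear assignment problem and needs no tuning.

Their guarantees require the stable rank of $\Bt$ to exceed an unspecified
constant, and they call the range below it the \emph{unknown regime}. They record
two facts about that range: the estimator succeeds when $m=p=1$, and it fails in
a noiseless experiment with $m=1$ and $p=2$. We ask: \emph{what is the smallest
rank at which one step is enough, and what goes wrong below it?} The answer is
not monotone in the rank, and it involves two different ways of failing.

\subsection{Related work}

Statistical limits for \eqref{eq:model} were obtained by \citet{PWC18} for $m=1$
and by \citet{ZSL22} for $m>1$. \citet{SBL20} analyze a two-stage method for
sparse mismatches, and \citet{GWX26} study detection and coefficient estimation.
For the estimator \eqref{eq:est}, \citet{ZL23b} predict thresholds by message
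passing and a Gaussian approximation, with $m$ and $p$ proportional to $n$.

When $\Bt$ is known, the problem is the geometric planted matching of
\citet{KNW22}; see also \citet{SO24}. Versions with an unknown rotation are
studied by \citet{WWXY22} and \citet{EGMM24}. Our main outside tool is the
Euclidean first-passage percolation of \citet{HN97,HN01}. Closer comparisons are
given in Sections~\ref{sec:rel-geo} and~\ref{sec:rel-stat}.

\subsection{Contributions}

\begin{itemize}
\item We find the critical angle, with its constant, for optimal matching between
a Gaussian cloud and a rotated copy. At this angle the number of errors jumps
from zero to order $n$ (Theorem~\ref{thm:geo} and Corollary~\ref{cor:rot}).
\item We compute the recovery probability of \eqref{eq:est} up to $o(1)$ for every
fixed spectrum (Theorems~\ref{thm:full} and~\ref{thm:def}). This gives necessary
and sufficient conditions for recovery, listed in Table~\ref{tab:cmp}. They allow
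all but a polynomially small fraction of the rows to be shuffled.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Conditions for exact recovery by \eqref{eq:est}. The first row is
sufficient, for stable rank $\varrho\ge c(\epsilon)$, and also covers non-Gaussian
designs. The other rows are necessary and sufficient in the setting of
Section~\ref{sec:setting}. The numbers $v_{ab}=O(n)$ are defined in
\eqref{eq:v}.}
\label{tab:cmp}
\medskip
\begin{tabular}{lll}\toprule
 & $\snr$ & rows in place and dimension\\ \midrule
\citet[Theorem 5]{ZL23a} & $\ge(\log n)^{c_0}n^{c_1/\varrho}$
 & $h\le c_0n$, \ $n\gg p^{1+\epsilon}\,\mathrm{polylog}\,n$\\
This work, $p=r$ & $\gg n^{4/r}$ & $n-h\gg n^{1/r}\sqrt{v_{ab}}$ for all $a<b$\\
This work, $p>r$ & $\gg n^{4/r}$ & $n-h\gg n^{2/r}\sqrt{n(p-r)}$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
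$\dH$ for the number of rows on which $\Pih$ and $\Pit$ differ. The
signal-to-noise ratio is $\snr=\|\Bt\|_{\mathrm F}^2/(m\sigma^2)$. Constants
$c,C>0$ do not depend on $n$ and may change between occurrences. We write
$a\ll b$ for $a/b\to0$, and ``w.h.p.''\ means with probability tending to one.
Ties in \eqref{eq:est} may be broken arbitrarily.

\subsection{Road map}

Section~\ref{sec:setting} states the assumptions and rewrites the objective.
Section~\ref{sec:geo} treats matching under a rotation, Section~\ref{sec:stat}
gives the recovery probabilities, and Section~\ref{sec:end} concludes. Full
proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

The entries of $\bX$ and $\bW$ are independent, with laws $\mathsf N(0,1)$ and
$\mathsf N(0,\sigma^2)$. We fix $m$, the rank $r\ge1$ of $\Bt$, and its nonzero
singular values $\bLam=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. The
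dimension $p\ge r$, the noise level $\sigma\ge0$ and the deterministic permutation
$\Pit$ may vary with $n$. Put
\[
k=n-h,\qquad q=p-r,\qquad
g=\#\{\text{rows in cycles of $\Pit$ of length at least }3\}.
\]
Throughout we assume
\begin{equation}\label{eq:ass}
\sigma\to0\qquad\text{and}\qquad k^2\gg np\log n .
\end{equation}

\subsection{Estimator and its two sources of error}

By orthogonal invariance we may take $\Bt$ to have $\bLam$ in its upper left
corner and zeros elsewhere. Split $\bX=[\bU\ \bV]$ into $r$ and $q$ columns, with
rows $u_i$ and $v_i$. Let $z_i=\bLam u_i$, and let $\bJ\in\RR^{m\times r}$ be the
embedding of the first $r$ coordinates. The rows of $\PitT\bY$ are
$y_i=\bJ z_i+\sigma w_i$, with i.i.d.\ standard Gaussian $w_i$.

Let $\tau$ be the permutation with matrix $\PitT\bPi$, so that the truth is
$\tau=\mathrm{id}$. The objective in \eqref{eq:est} equals
$k\sum_i\ip{y_i}{\hat y_{\tau(i)}}$, where
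\[
\hat y_j=\bA z_j+\xi_j,\qquad \bA=k^{-1}\bY^\top\bU\bLam^{-1},\qquad
\xi_j=k^{-1}\bY^\top\bV v_j .
\]
Write $\bA^\top\bJ=\bS+\bK$ with $\bS$ symmetric and $\bK$ skew-symmetric, and let
$\Delta_i=z_{\tau(i)}-z_i$. The \emph{gain}
$\cG(\tau)=\sum_i\ip{y_i}{\hat y_{\tau(i)}-\hat y_i}$ is additive over the cycles
of $\tau$, and expanding it gives
\begin{equation}\label{eq:gain}
\cG(\tau)=-\frac12\sum_i\ip{\bS\Delta_i}{\Delta_i}+\sum_i\ip{\bK z_i}{\Delta_i}
+\sigma\sum_i\ip{\bA^\top w_i}{\Delta_i}+\sum_i\ip{y_i-y_{\tau(i)}}{\xi_{\tau(i)}}.
\end{equation}
The symmetric part of the estimation error does no harm while $\bS$ stays close to
$\bI$. Two sources of error remain. The skew part $\bK$ acts as a small rotation
and favors long cycles. The last two sums act as additive noise and favor
transpositions of close pairs.

\section{Matching under a Small Rotation}\label{sec:geo}

In this section $r\ge2$. Let $z_1,\dots,z_n$ be i.i.d.\ with the density $f$ of
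$\mathsf N(0,\bLam^2)$. For a permutation $\tau$ and a skew-symmetric $\bK$, define
the \emph{energy} and the \emph{circulation}
\[
\cE(\tau)=\sum_i|z_{\tau(i)}-z_i|^2,\qquad
\cA_{\bK}(\tau)=\sum_i\ip{\bK z_i}{z_{\tau(i)}-z_i}.
\]
For a Poisson process on $\RR^r$, let $T(x,y)$ be the least sum of squared step
lengths of a path through its points, from the point nearest $x$ to the point
nearest $y$. At unit intensity, $T(0,De_1)/D$ tends to the \emph{time constant}
$\mu_r\in(0,\infty)$ as $D\to\infty$ (Lemma~\ref{lem:HN}). For a Lipschitz curve
$\gamma$, put
\begin{equation}\label{eq:norm}
\cA_{\bK}(\gamma)=\int_\gamma\ip{\bK x}{dx},\qquad
\cL(\gamma)=\int_\gamma f^{-1/r}\,ds,\qquad
\|\bK\|_*=\frac2{\mu_r}\,\sup_\gamma\frac{\cA_{\bK}(\gamma)}{\cL(\gamma)},
\end{equation}
where the supremum is over nonconstant closed curves. Closed polygons give the same
supremum. It is finite because $|x|f(x)^{1/r}$ is bounded, and circles show that it
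is positive for $\bK\ne0$. So $\|\cdot\|_*$ is a norm on skew-symmetric matrices.

\begin{theorem}\label{thm:geo}
For every $\eta\in(0,1)$ there is $c>0$ such that w.h.p.\ the following hold for all
skew-symmetric $\bK$ simultaneously.
\begin{itemize}
\item[(a)] Every permutation satisfies
$2\cA_{\bK}(\tau)\le(1+\eta)\,n^{1/r}\|\bK\|_*\,\cE(\tau)$.
\item[(b)] If $(1+\eta)n^{-1/r}\le\|\bK\|_*\le c$, then some permutation satisfies
$\cA_{\bK}(\tau)-\frac12\cE(\tau)\ge c\,n\|\bK\|_*^2$.
\end{itemize}
\end{theorem}

If $\bLam=\lambda\bI$, the norm is explicit. The function $|x|f(x)^{1/r}$ has maximum
$\sqrt{r/(2\pi e)}$, attained at $|x|=\lambda\sqrt r$. Hence
$\cA_{\bK}(\gamma)\le\|\bK\|\sqrt{r/(2\pi e)}\,\cL(\gamma)$, with equality for the
centered circle of that radius in a top invariant plane of $\bK$. Therefore
\begin{equation}\label{eq:iso}
\|\bK\|_*=\|\bK\|/\vartheta_r,\qquad \vartheta_r=\mu_r\sqrt{\frac{\pi e}{2r}} .
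\end{equation}
Lemma~\ref{lem:const} shows that $\vartheta_r\ge1$, and that $\vartheta_r\to1$ as
$r\to\infty$.

\begin{corollary}\label{cor:rot}
Let the $z_i$ be standard Gaussian and let $\eta\in(0,1)$. There is $c>0$ such that
w.h.p.\ the following hold for every $\bR\in\mathrm{SO}(r)$, where $\theta$ is its
largest rotation angle.
\begin{itemize}
\item If $\theta\le(1-\eta)\vartheta_rn^{-1/r}$, the identity is the unique minimizer
of $\sum_i|\bR z_i-z_{\tau(i)}|^2$.
\item If $(1+\eta)\vartheta_rn^{-1/r}\le\theta\le c$, every minimizer moves at least
$cn$ points.
\end{itemize}
\end{corollary}

\subsection{Proof outline}

Near $x$ the sample has spacing $(nf(x))^{-1/r}$. A cheapest cycle that follows a
curve $\gamma$ therefore has energy about $\mu_rn^{-1/r}\cL(\gamma)$ and circulation
about $\cA_{\bK}(\gamma)$. For (a), we replace an arbitrary cycle by a coarse polygon
and project that polygon away from the sparse Gaussian tails. For (b), one improving
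cycle is not enough. We build a closed walk along each of about $n$ translates of a
nearly optimal curve, inside tubes of microscopic width. A suitable multiple of their
sum is a fractional assignment, and Birkhoff's theorem turns it into a permutation.

\subsection{Discussion of related work}\label{sec:rel-geo}

Optimality of the identity is cyclical monotonicity in the sense of \citet{R66}. A
planar rotation is monotone on all cycles of length $\ell$ exactly when its angle is
at most $\pi/\ell$. This observation goes back to Asplund; see \citet{BBBRW07}. It
guarantees a correct matching up to angles of order $1/n$. An argument based on the
smallest distance between sample points stops near $n^{-2/r}$, the square of the true
scale. In the plane, \citet{BCS26} prove that the optimal matching of generic points
changes at most $n(n-1)$ times over a full turn. Corollary~\ref{cor:rot} locates the
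first change for a random cloud and its copy.

The weight $f^{-1/r}$ is known from shortest paths between two given points
\citep{HDH16,GJS22}. We are not aware of an earlier link between these paths and the
stability of optimal matchings.

\section{Recovery Probability of the One-Step Estimator}\label{sec:stat}

We need one quantity for each source of error. For $1\le a<b\le r$, let
\begin{equation}\label{eq:v}
v_{ab}=n\Big(\frac{\lambda_a}{\lambda_b}-\frac{\lambda_b}{\lambda_a}\Big)^2+2g .
\end{equation}
Let $\bG$ be skew-symmetric with independent entries
$\bG_{ab}\sim\mathsf N(0,v_{ab}/(4k^2))$ above the diagonal, and set
\[
\chi_n=\Prob\big(\|\bG\|_*<n^{-1/r}\big)\quad(r\ge2),\qquad \chi_n=1\quad(r=1).
\]
Next, let $\bH$ be a standard $r\times r$ Wishart matrix with $q$ degrees of freedom,
with $\bH=0$ if $q=0$. Given $\bH$, let
$\zeta\sim\mathsf N(0,\sigma^2\bI+nk^{-2}\bLam\bH\bLam)$, and set
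\begin{equation}\label{eq:nu}
\nu=\frac{n^2\,\Expc\big[|\zeta|^r\mid\bH\big]}{2^{1+3r/2}\,\Gamma(1+r/2)\det\bLam},
\qquad
\nu_0=\frac{\Gamma((r+1)/2)}{4\sqrt\pi\,\Gamma(1+r/2)}\cdot\frac{n^2\sigma^r}{\det\bLam}.
\end{equation}
When $q=0$ we have $\nu=\nu_0$.

\begin{theorem}[Full row rank]\label{thm:full}
Assume \eqref{eq:ass} and $p=r$. Then
\[
\Prob(\Pih=\Pit)=\chi_n\,e^{-\nu_0}+o(1).
\]
If moreover $\sigma=O(n^{-2/r})$, then for each fixed $j\ge0$ and each sequence
$1\ll t_n\ll n$,
\[
\Prob(\dH=2j)=\chi_n\,e^{-\nu_0}\nu_0^j/j!+o(1),\qquad
\Prob(\dH>t_n)=1-\chi_n+o(1).
\]
\end{theorem}

\begin{theorem}[Deficient row rank]\label{thm:def}
Assume \eqref{eq:ass} and $p>r$. Then
\[
\Prob(\Pih=\Pit)=\Expc\,e^{-\nu}+o(1).
\]
If moreover $\sigma+\sqrt{nq}/k=O(n^{-2/r})$, then
$\Prob(\dH=2j)=\Expc[e^{-\nu}\nu^j/j!]+o(1)$ for each fixed $j\ge0$.
\end{theorem}

\subsection{Results discussion}

We have $\chi_n\to1$ exactly when $n^{1/r}\sqrt{v_{ab}}\ll k$ for all $a<b$. Also,
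$\nu\to0$ in probability exactly when $\sigma+\sqrt{nq}/k\ll n^{-2/r}$. These are the
conditions in Table~\ref{tab:cmp}.

\paragraph{The critical ranks.}
Take $\sigma=0$, $p$ fixed, and $k$ and $g$ of order $n$. The recovery probability
behaves as follows, where ``critical'' means bounded away from both $0$ and $1$.
\begin{center}
\begin{tabular}{lccccc}\toprule
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r\ge5$\\ \midrule
$p=r$ & $\to1$ & critical & $\to1$ & $\to1$ & $\to1$\\
$p>r$ & $\to0$ & $\to0$ & $\to0$ & critical & $\to1$\\ \bottomrule
\end{tabular}
\end{center}
The lower left entry proves the failure of \eqref{eq:est} observed by
\citet[Section~3.2]{ZL23a}. At rank three, one irrelevant covariate changes the limit
from $1$ to $0$. For equal singular values, two of the critical probabilities are, up
to $o(1)$,
\[
\operatorname{erf}\Big(\frac{\mu_2\sqrt{\pi e}}2\cdot\frac k{\sqrt{ng}}\Big)
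\quad(p=r=2),\qquad
\Expc\exp\Big(-\frac{3Z^2}{256}\Big(\frac nk\Big)^4\Big)\quad(p=5,\ r=4),
\]
where $Z$ is chi-squared with four degrees of freedom. A failure in the first case
misplaces order $n$ rows, and a failure in the second misplaces $O_{\Prob}(1)$ rows.

\paragraph{Rank and stable rank.}
The table holds for every fixed spectrum, so the stable rank does not decide the
outcome. With $p>r$, recovery succeeds at rank five and stable rank $1.01$, and fails
at rank three and stable rank three. If $r\ge5$, $k\asymp n$ and $p$ grows, the exact
sample size requirement is $n\gg p^{r/(r-4)}$. Thus a polynomial loss, as in the
condition $n\gg p^{1+\epsilon}$ of \citet{ZL23a}, cannot be avoided.

\paragraph{The cycle type matters.}
For $p=r\ge3$ and $g\asymp n$, recovery needs only $k\gg n^{1/2+1/r}$ rows in place.
If the singular values are equal and $\Pit$ is an involution, then $\chi_n=1$, and
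\eqref{eq:ass} is the only condition on $k$. On the other hand, if $p=r=2$ and
$\lambda_1\ne\lambda_2$, the estimator fails with probability bounded away from zero
even on noiseless, unshuffled data.

\paragraph{Comparison with the oracle.}
The maximum likelihood estimator that knows $\Bt$ succeeds with probability
$e^{-\nu_0}+o(1)$; see the end of Appendix~\ref{app:main}. Under the conditions in the
last column of Table~\ref{tab:cmp} (rows two and three), the one-step estimator has
the same success probability, including inside the window $\snr\asymp n^{4/r}$.

\subsection{Proof outline}

\paragraph{Stage I. Transpositions.}
The vectors $\xi_j$ behave like independent Gaussian noise of size $\sqrt{nq}/k$, with
a Wishart covariance. The number of transpositions with positive gain is then
asymptotically Poisson with random mean $\nu$.

\paragraph{Stage II. Longer cycles.}
Below the critical value of $\|\bK\|_*$, Theorem~\ref{thm:geo}(a) rules out all longer
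cycles. Above it, Theorem~\ref{thm:geo}(b) forces order $n$ errors. Both parts are
uniform in $\bK$, so it does not matter that $\bK$ is computed from the same points.

\paragraph{Stage III. Joint limit.}
The matrix $\bK$ is asymptotically Gaussian. Slightly resampling $\bU$ hardly changes
$\bK$ but renews the close pairs, which gives the product in Theorem~\ref{thm:full}.

\subsection{Discussion of related work}\label{sec:rel-stat}

The noise scale $\sigma^2\asymp n^{-4/r}$ and the leading role of transpositions are
due to \citet{KNW22}, for a known isotropic signal. \citet{WWXY22} obtain the same
scale under an unknown rotation. The new points here are the effects of the plug-in
estimate $\bX^\top\bY$ and the resulting limit laws. Our negative results concern the
estimator \eqref{eq:est} only. For example, when $\sigma=0$ and $p=r$, sorting leverage
scores recovers $\Pit$ \citep{PWC17}.

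\section{Concluding Remarks}\label{sec:end}

For a Gaussian design and a fixed spectrum, the one-step estimator fails either through
transpositions of close pairs or through a rotation that misplaces a positive fraction
of the rows. The two mechanisms make ranks four and two critical. Our results are
asymptotic. They do not cover other designs, or signals whose rank grows while the
stable rank stays bounded. We know no closed form for $\mu_r$, or for $\|\cdot\|_*$ when
the singular values differ.

\appendix

\section{Appendix for Section~\ref{sec:geo}}

\subsection{Notations}

Put $\mu=\mu_r$, $\eps=n^{-1/r}$, $\delta=\sqrt\eps$, $\omega=f^{-1/r}$ and
$\bar\omega=\min(\omega,\log n)$. W.h.p.\ all sample points lie in the centered ball of
radius $R=C\sqrt{\log n}$. By taking the first $\mathrm{Poisson}(n\pm n^{2/3})$ terms of
an infinite i.i.d.\ sequence, we obtain Poisson processes $\mathcal P_\pm$ of intensity
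$(1+o(1))nf$ such that w.h.p.\
$\mathcal P_-\subseteq\{z_1,\dots,z_n\}\subseteq\mathcal P_+$. A homogeneous Poisson
process has \emph{spacing} $t$ if its intensity is $t^{-r}$.

For a polygonal path $P=(x_0,\dots,x_\ell)$, let $|P|$ be its length and
$\cE(P)=\sum_t|x_{t+1}-x_t|^2$. Skew-symmetry gives
$\cA_{\bK}(P)=\sum_t\ip{\bK x_t}{x_{t+1}-x_t}$, which agrees with the definition for
permutations. Subtracting $x_0$ from each $x_t$ in the first argument shows that
\begin{equation}\label{eq:chord}
\big|\cA_{\bK}(P)-\cA_{\bK}([x_0,x_\ell])\big|\le\|\bK\|\,|P|\max_{t<\ell}|x_t-x_0| .
\end{equation}
A \emph{sample path} or \emph{sample cycle} has distinct sample points as its vertices.

\subsection{Proof of Theorem~\ref{thm:geo}}

\begin{proof}
Let $\eta'>0$ be small in terms of $\eta$.

\medskip\noindent\textbf{Stage I. Part (a).}
We may assume $\|\bK\|=1$, so that $\|\bK\|_*\asymp1$, and consider a single sample cycle
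$P$ with $\ell$ edges. We work on the events of Lemmas~\ref{lem:first}
and~\ref{lem:local}. All $o(\cdot)$ terms are uniform in $\bK$ and $P$.

If $\ell\le1/(\eps\log n)$, then \eqref{eq:chord} gives
$\cA_{\bK}(P)\le|P|^2\le\ell\,\cE(P)=o(\cE(P)/\eps)$, which suffices. Otherwise
Lemma~\ref{lem:first} gives
\begin{equation}\label{eq:long}
\cE(P)/\eps\ge c/\log n,\qquad |P|\le C\,\cE(P)/\eps .
\end{equation}
Cut $P$ into consecutive pieces. Each piece ends at its first vertex at distance at
least $\delta$ from its starting point, except possibly the last, whose chord is then
shorter than $\delta$. The chords form a closed polygon $\gamma$. By \eqref{eq:chord},
\eqref{eq:long} and Lemma~\ref{lem:local},
\begin{align}
\cA_{\bK}(P)&\le\cA_{\bK}(\gamma)+\delta|P|=\cA_{\bK}(\gamma)+o(\cE(P)/\eps),
\label{eq:s1}\\
\int_\gamma\bar\omega\,ds&\le\frac{\cE(P)}{(1-\eta')\mu\eps}+\delta\log n
=\frac{(1+o(1))\,\cE(P)}{(1-\eta')\mu\eps}.\label{eq:s2}
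\end{align}
Let $\gamma'$ be the image of $\gamma$ under the nearest-point projection onto the
ellipsoid $\{\omega\le\log n\}$. The projection is $1$-Lipschitz, fixes the origin, and
maps outside points to $\{\omega=\log n\}$. Hence
$\cL(\gamma')\le\int_\gamma\bar\omega\,ds$. Both curves lie in the ball of radius $R$.
They differ only along the part of $\gamma$ outside the ellipsoid, which has length at
most $(\log n)^{-1}\int_\gamma\bar\omega\,ds$. Therefore
\[
2\cA_{\bK}(\gamma)\le2\cA_{\bK}(\gamma')+\frac{4R}{\log n}\int_\gamma\bar\omega\,ds
\le\big(\mu\|\bK\|_*+o(1)\big)\int_\gamma\bar\omega\,ds .
\]
With \eqref{eq:s1} and \eqref{eq:s2}, this proves (a).

\medskip\noindent\textbf{Stage II. Part (b) at one scale.}
We show that for some $c_1>0$, w.h.p.,
\begin{equation}\label{eq:good}
\max_\tau\big[\cA_{\bK}(\tau)-\tfrac12\cE(\tau)\big]\ge c_1n^{1-2/r}
\quad\text{whenever }\|\bK\|_*\ge(1+\eta)n^{-1/r}.
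\end{equation}
By compactness of the unit sphere, there are finitely many closed polygons such that
every $\bK$ satisfies
\begin{equation}\label{eq:net}
2\cA_{\bK}(\gamma)\ge(1-\eta')\mu\|\bK\|_*\cL(\gamma)
\end{equation}
for one of them. Fix one such $\gamma$ and consider all $\bK$ that satisfy
\eqref{eq:net}. Subdivide $\gamma$ into edges of length at most $\rho$, a small
constant. If $\rho$ is small enough, then in the $2\rho$-neighborhood of an edge $e$ the
process $\mathcal P_-$ contains a homogeneous Poisson process of spacing
$(1+\eta')\eps\min_e\omega$.

Let $v\in\eps\mathbb Z^r$ with $|v|\le\rho$; there are $\asymp n$ such vectors. Apply
Lemma~\ref{lem:tube}, rescaled, to the segment $e+v$. With probability $1-o(1)$,
uniformly in $v$, it gives a path through distinct points of $\mathcal P_-$ with energy
at most $(1+\eta')^2\mu\eps\cL(e)$. This path stays within $O(\eps)$ of the line through
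$e+v$ and within $O(\eps^{2/3})$ of the segment, and its ends are within $O(\eps^{2/3})$
of those of the segment. Join the paths for consecutive edges by single steps, each of
energy $O(\eps^{4/3})$. We obtain a closed walk $P_v$ with
\[
\cE(P_v)\le(1+\eta')^3\mu\eps\cL(\gamma).
\]
By Markov's inequality, w.h.p.\ $P_v$ exists for at least half of the vectors $v$.

Lemma~\ref{lem:first}, applied to each path, gives $|P_v|\le C$ for large $n$, with $C$
independent of $\rho$. Since $\cA_{\bK}(\gamma+v)=\cA_{\bK}(\gamma)$, inequality
\eqref{eq:chord} yields
$|\cA_{\bK}(P_v)-\cA_{\bK}(\gamma)|\le(2C\rho+o(1))\|\bK\|$. For small $\rho$ and
$\|\bK\|_*\ge(1+\eta)\eps$, we conclude that
\[
\cA_{\bK}(P_v)-\tfrac12\cE(P_v)\ge
\tfrac12\mu\eps\cL(\gamma)\big[(1+\eta)(1-2\eta')-(1+\eta')^3\big]\ge c\eps .
\]

A given point lies within $O(\eps)$ of the line through $e+v$ for only $O(1/\eps)$
vectors $v$. So all the walks together visit each point at most $C_1/\eps$ times. For
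$i\ne j$, let $N_{ij}$ be their total number of steps from $z_i$ to $z_j$. The walks are
closed, so $\sum_jN_{ij}=\sum_jN_{ji}\le C_1/\eps$. Hence the numbers $\eps N_{ij}/C_1$
are the off-diagonal entries of a doubly stochastic matrix $(M_{ij})$, and
\[
\sum_{i,j}M_{ij}\big(\ip{\bK z_i}{z_j-z_i}-\tfrac12|z_j-z_i|^2\big)
=\frac\eps{C_1}\sum_v\big(\cA_{\bK}(P_v)-\tfrac12\cE(P_v)\big)\ge c_1n\eps^2 .
\]
By Birkhoff's theorem, some permutation matrix does at least as well. This proves
\eqref{eq:good}.

\medskip\noindent\textbf{Stage III. Part (b) at all scales.}
Call a sample of size $N$ \emph{good} if it satisfies \eqref{eq:good} with $N$ in place
of $n$. Let $b_N\to0$ be the probability that it is not good, and choose $N_0\ge2$ with
$b_N\le1/16$ for $N\ge N_0$. For each $j\ge0$ with $N_j=\lfloor n2^{-j}\rfloor\ge N_0$,
take $2^j$ disjoint blocks of $N_j$ indices. The probability that at least half of these
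blocks are not good is at most $(2\sqrt{b_{N_j}})^{2^j}$. This is at most $2^{-2^j}$, and
it tends to zero for fixed $j$. By dominated convergence, w.h.p.\ more than half of the
blocks are good at every level.

Let $(1+\eta)\eps\le\|\bK\|_*\le N_0^{-1/r}$, and take the largest $j$ with
$(1+\eta)N_j^{-1/r}\le\|\bK\|_*$. Then $N_j\ge N_0$ and $N_j^{-1/r}\asymp\|\bK\|_*$.
Combining the permutations of the good blocks gives a value of at least
$2^{j-1}c_1N_j^{1-2/r}\ge cn\|\bK\|_*^2$.
\end{proof}

\subsection{Supporting lemmas for Theorem~\ref{thm:geo}}

\begin{lemma}\label{lem:first}
Let $r\ge1$. W.h.p., every sample path $P$ with $\ell$ edges satisfies
\[
(i)\ \ \cE(P)\ge c\,\ell\eps^2\ \text{ if }\ell\ge\log n,\qquad
(ii)\ \ \cE(P)\ge\ell\,n^{-7/(2r)}\ \text{ if }\ell\ge2 .
\]
Consequently $|P|\le C\cE(P)/\eps+\eps\log n$ for every sample path or sample cycle.
\end{lemma}

\begin{proof}
A ball of radius $t\sqrt\ell$ in $\RR^{r\ell}$ has volume at most
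$(2\pi et^2/r)^{r\ell/2}$. Since $f$ is bounded, the expected number of sample paths with
$\ell$ edges and energy at most $\ell t^2$ is at most $n(C_0nt^r)^\ell$. For $(i)$,
choose $t$ with $C_0nt^r=e^{-2}$; the sum over $\ell\ge\log n$ is $O(1/n)$. For $(ii)$,
take $t^r=n^{-7/4}$; the sum over $\ell\ge2$ is $O(n^{-1/2})$. The last claim follows
from $(i)$ and $2|P|\le\ell\eps+\cE(P)/\eps$, where for a cycle we apply $(i)$ after
deleting one edge.
\end{proof}

\begin{lemma}\label{lem:local}
Fix $\eta'\in(0,1)$. W.h.p., every sample path $P=(x_0,\dots,x_\ell)$ with
$\max_{t<\ell}|x_t-x_0|<\delta\le|x_\ell-x_0|$ satisfies
$\cE(P)\ge(1-\eta')\mu\eps\int_{[x_0,x_\ell]}\bar\omega\,ds$.
\end{lemma}

\begin{proof}
Let $D=|x_\ell-x_0|$. If $D>2\delta$, the last step has length at least $D/2$. Then
$\cE(P)\ge\delta D/2\ge\mu\eps D\log n$, which suffices. Assume from now on that
$D\le2\delta$.

Let $x\in\eps\mathbb Z^r$ with $|x|\le2R$. On the ball $B(x,3\delta)$, the function
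$\log f$ varies by $O(R\delta)=o(1)$, and $f\le\bar\omega^{-r}$. By adding independent
points, we can therefore enlarge $\mathcal P_+\cap B(x,3\delta)$ to a homogeneous Poisson
process on $\RR^r$ of spacing $\eps_x=(1-o(1))\eps\bar\omega(x)$. Write $T_x$ for its
passage times. If $y\in\eps\mathbb Z^r$ and $\delta/2\le|y-x|\le3\delta$, then
$|y-x|/\eps_x\ge n^c$. By Lemma~\ref{lem:HN} and scaling,
\[
T_x(x,y)\ge(1-\eta'/2)\,\mu\,\eps_x|y-x|
\]
except with probability at most $\exp(-n^c)$. There are polynomially many pairs $(x,y)$,
so w.h.p.\ this holds for all of them.

Take $x$ and $y$ to be the lattice points nearest $x_0$ and $x_\ell$. Then $P$ is a path
in the enlarged process. The point of that process nearest $x$ is within
$2|x-x_0|\le\sqrt r\,\eps$ of $x_0$, and likewise for $y$ and $x_\ell$. Hence
$T_x(x,y)\le\cE(P)+2r\eps^2$. The claim follows because $\eps=o(\delta)$,
$\bar\omega\ge c$, and $\bar\omega=(1+o(1))\bar\omega(x)$ on the chord.
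\end{proof}

\begin{lemma}\label{lem:tube}
For every $\eta'>0$ there is $L$ with the following property. With probability tending
to one as $D\to\infty$, a unit Poisson process contains a path through distinct points
that has energy at most $(1+\eta')\mu D$, stays within $L$ of the line $\RR e_1$ and
within $D^{1/3}$ of the segment $[0,De_1]$, and has its ends within $D^{1/3}$ of $0$ and
$De_1$.
\end{lemma}

\begin{proof}
Choose $a$ with $\Expc T(0,ae_1)<(1+\eta'/2)\mu a$. For $L\ge1$, let $x_j^L$ be the point
nearest $jae_1$ among the Poisson points within $L$ of the line. Then
$|x_j^L-jae_1|\le d_j:=|x_j^1-jae_1|$, and $d_j$ has an exponential tail. Let $T_j^L$ be
the least energy of a path from $x_j^L$ to $x_{j+1}^L$ whose other vertices lie in
$B(jae_1,L)$.

As $L\to\infty$ we have $T_0^L\to T(0,ae_1)$ almost surely, and
$T_0^L\le(a+d_0+d_1)^2$. By dominated convergence we can fix $L$ with
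$\Expc T_0^L<(1+\eta'/2)\mu a$. The sequence $(T_j^L)_j$ is stationary and ergodic,
because the Poisson process is mixing under translation by $ae_1$. Concatenate the first
$\lfloor D/a\rfloor$ minimizing paths and erase loops. The ergodic theorem bounds the
energy, and $\max_{j\le D/a}d_j=O_{\Prob}(\log D)$ gives the claims about location.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rot} and bounds on the constant}

\begin{proof}[Proof of Corollary~\ref{cor:rot}]
Minimizing the cost is the same as maximizing $\sum_i\ip{\bR z_i}{z_{\tau(i)}-z_i}$. For
$\theta\le\pi/2$, the symmetric and skew parts of $\bR$ satisfy
$(\cos\theta)\bI\preceq\bS\preceq\bI$ and $\|\bK\|_*=\sin\theta/\vartheta_r$. In the
first case, Theorem~\ref{thm:geo}(a) bounds the objective by
$\frac12(1-\eta^2-\cos\theta)\cE(\tau)$, which is negative for $\tau\ne\mathrm{id}$ and
large $n$. The second case is the next lemma, with $\eta/4$ in place of $\eta$ and
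$a_i=0$.
\end{proof}

\begin{lemma}\label{lem:many}
For $\eta\in(0,1)$ there is $c>0$ such that w.h.p.\ the following holds. Whenever $\bS$
is symmetric, $\bK$ is skew-symmetric, $a_i\in\RR^r$, and
\[
\|\bS-\bI\|\le\eta/2,\qquad(1+\eta)^2\eps\le\|\bK\|_*\le c,\qquad
\sum_i|a_i|^2\le cn\|\bK\|_*^2,
\]
every maximizer of $\Phi(\tau)=\sum_i\ip{(\bS+\bK)z_i+a_i}{z_{\tau(i)}-z_i}$ moves at
least $cn$ points.
\end{lemma}

\begin{proof}
We have
$\Phi(\tau)=\sum_i\big[\ip{\bK z_i+a_i}{\Delta_i}-\frac12\ip{\bS\Delta_i}{\Delta_i}\big]$.
Since $|\ip{a_i}{\Delta_i}|\le\eta|\Delta_i|^2/4+|a_i|^2/\eta$,
Theorem~\ref{thm:geo}(b) applied to $\bK/(1+\eta)$ gives
\[
\max_\tau\Phi\ge\max_\tau\Big[\cA_{\bK}-\frac{1+\eta}2\cE\Big]-\frac1\eta\sum_i|a_i|^2
\ge c_2n\|\bK\|_*^2-\frac1\eta\sum_i|a_i|^2
\]
for some $c_2>0$. If $\tau$ moves $d$ points, then $\bS\succeq\bI/2$ and the
Cauchy--Schwarz inequality give
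\[
\Phi(\tau)\le\sum_{\tau(i)\ne i}|\bK z_i+a_i|^2
\le C\|\bK\|_*^2\Big(d\sum_i|z_i|^4\Big)^{1/2}+2\sum_i|a_i|^2 .
\]
W.h.p.\ $\sum_i|z_i|^4\le Cn$. For small $c$, the two bounds force $d\ge cn$ at a
maximizer.
\end{proof}

\begin{lemma}\label{lem:const}
We have $\vartheta_r\ge1$ for all $r\ge2$, and $\vartheta_r\to1$ as $r\to\infty$.
\end{lemma}

\begin{proof}
For $0<b<\sqrt{2\pi er}$ we have $\int e^{-\pi e|x|^2+b\ip x{e_1}}dx<1$. Sum
$\exp(-\pi e\,\cE(P)+b\ip{x_\ell-x_0}{e_1})$ over all paths through distinct points of a
unit Poisson process that start in a fixed ball. By the Mecke formula this sum has finite
mean, so it is almost surely finite. Hence $\mu_r\ge b/(\pi e)$, and letting
$b\uparrow\sqrt{2\pi er}$ gives $\vartheta_r\ge1$.

For large $r$, put $D=\sqrt{r/(2\pi e)}>1$. The points in the disjoint slabs
$\{|\ip x{e_1}-jD|\le1/2\}$ project to independent unit Poisson processes on $\RR^{r-1}$.
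Move from each slab to the next by choosing the point with the nearest projection. The
mean squared transverse step is $\Gamma(1+\frac2{r-1})V^{-2/(r-1)}=(1+o(1))D^2$, where
$V$ is the volume of the unit ball of $\RR^{r-1}$. So
$\mu_r\le[(D+1)^2+(1+o(1))D^2]/D=(2+o(1))D$, that is, $\vartheta_r\le1+o(1)$.
\end{proof}

\section{Appendix for Section~\ref{sec:stat}}

\subsection{Notations}

Put $\eps=n^{-1/r}$, $\beta=\sqrt{nq}/k$ and $s=\max(\sigma,\beta,n^{-2/r})$. By
\eqref{eq:ass} we have $s\to0$, $\sqrt n\ll k$ and $q\log n\ll n$. The matrix
$\bU^\top\Pit\bU$ has mean $k\bI$, and its entries have variance at most $2n$. Since
$\bY^\top\bU=\bJ\bLam\bU^\top\PitT\bU+\bW^\top\bU$, we obtain
\begin{equation}\label{eq:A}
\bA=\bJ+O_{\Prob}(\sqrt n/k),\qquad
\bK_{ab}=\frac{U_a^\top\bD_{ab}U_b}{2k}+O_{\Prob}(\sigma\sqrt n/k)\quad(a<b),
\end{equation}
where $U_a$ is the $a$th column of $\bU$ and
$\bD_{ab}=(\lambda_b/\lambda_a)\Pit-(\lambda_a/\lambda_b)\PitT$. The matrix $(\Pit)^2$ has
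trace $n-g$, so $\|\bD_{ab}\|_{\mathrm F}^2=v_{ab}$. Set
$\kappa_{ab}=\sqrt{v_{ab}}/(2k\eps)$. Set $F_{ab}=U_a^\top\bD_{ab}U_b/\sqrt{v_{ab}}$ if
$v_{ab}>0$, and $F_{ab}=0$ otherwise.

\subsection{Proof of Theorems~\ref{thm:full} and~\ref{thm:def}}\label{app:main}

\begin{proof}
It suffices to argue along subsequences on which $n^2s^r$, $\nu_0$ and all $\kappa_{ab}$
converge in $[0,\infty]$.

\medskip\noindent\textbf{Stage I. Transpositions.}
Suppose $n^2s^r\to\infty$, so that eventually $s=\max(\sigma,\beta)$. Fix $L>0$ and
choose $n'$ with $n'^2s^r\to L$. Then $n'\to\infty$ and eventually $n'\le n$. The first
coordinate of $\zeta$ has conditional variance $\sigma^2+\lambda_1^2\beta^2\bH_{11}/q$,
where we read $\bH_{11}/q$ as $1$ if $q=0$. Hence
\[
(n'/n)^2\nu\ge cL\min(1,\bH_{11}/q)^{r/2}.
\]
The variables $q/\bH_{11}$ are tight. Exact recovery requires that no transposition have
positive gain, so Lemma~\ref{lem:swap} gives
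$\Prob(\Pih=\Pit)\le\Expc e^{-(n'/n)^2\nu}+o(1)$. Letting $L\to\infty$ shows that
$\Prob(\Pih=\Pit)$ and $\Expc e^{-\nu}$ both tend to zero. This proves both theorems in
this case.

From now on $s\asymp n^{-2/r}$. Let $N$ be the number of transpositions with positive
gain. Its law is given by Lemma~\ref{lem:swap} with $n'=n$.

\medskip\noindent\textbf{Stage II. Longer cycles.}
Fix $\eta\in(0,1)$. We claim that w.h.p.
\begin{equation}\label{eq:sub}
\|\bK\|_*\le(1-\eta)\eps\quad\Longrightarrow\quad\dH=2N .
\end{equation}
For $r=1$ we have $\bK=0$ and regard the premise as true. Under the premise,
$\cA_{\bK}(\tau)\le\frac12(1-\eta^2)\cE(\tau)$ by Theorem~\ref{thm:geo}(a). Let
$\bar s=\max_i(\sigma|w_i|+|\xi_i|)$, which is $O_{\Prob}(s\sqrt{\log n})$ by
Lemma~\ref{lem:xi}. By \eqref{eq:gain} and \eqref{eq:A}, w.h.p.\ every cycle $\tau$ of
length $\ell$ satisfies
\[
\cG(\tau)\le-\frac{\eta^2}3\cE(\tau)+3\bar s\sum_i|\Delta_i|+2\ell\bar s^2
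\le-\frac{\eta^2}4\cE(\tau)+C\ell\bar s^2 .
\]
So a cycle with nonnegative gain has energy at most $C\ell\bar s^2$, and
$\bar s^2=o_{\Prob}(n^{-7/(2r)})$. By Lemma~\ref{lem:first}$(ii)$, such a cycle is a
transposition, and no two such transpositions share a point. W.h.p.\ none has zero gain,
by Lemma~\ref{lem:swap}. The maximizer is therefore the product of the $N$ transpositions
with positive gain, which proves \eqref{eq:sub}.

If $q\ge1$, then $\|\bK\|=O_{\Prob}(\sqrt n/k)=O_{\Prob}(\beta)=o_{\Prob}(\eps)$. So the
premise holds w.h.p., and Theorem~\ref{thm:def} follows. The case $r=1$ of
Theorem~\ref{thm:full} follows as well.

Now let $q=0$ and $r\ge2$. Then $\cG$ is the function $\Phi$ of Lemma~\ref{lem:many} with
$a_i=\sigma\bA^\top w_i$. Both $\|\bS-\bI\|$ and $\|\bK\|$ are $o_{\Prob}(1)$, and
$\sum_i|a_i|^2=O_{\Prob}(n\sigma^2)=o_{\Prob}(n\eps^2)$. Hence w.h.p.
\begin{equation}\label{eq:super}
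\|\bK\|_*\ge(1+\eta)^2\eps\quad\Longrightarrow\quad\dH\ge c(\eta)\,n .
\end{equation}

\medskip\noindent\textbf{Stage III. Joint limit.}
By \eqref{eq:A}, $\bK_{ab}/\eps=\kappa_{ab}F_{ab}+o_{\Prob}(1)$. Entries with
$\kappa_{ab}\to0$ vanish in the limit. For the others $v_{ab}\to\infty$, because
$k\eps\ge k/\sqrt n\to\infty$. The singular value decomposition of $\bD_{ab}$ writes
$\sqrt{v_{ab}}F_{ab}$ as a sum of independent products of two standard Gaussians, with
bounded coefficients. So $F_{ab}$ is asymptotically standard normal, by Lyapunov's
theorem. The $F_{ab}$ are uncorrelated, and Lemma~\ref{lem:PT} gives joint convergence.

If some $\kappa_{ab}\to\infty$, then $\|\bK\|_*/\eps\to\infty$ in probability and
$\chi_n\to0$, so \eqref{eq:super} finishes the proof. Otherwise $\bK/\eps$ and $\bG/\eps$
converge in law to the same centered Gaussian matrix. Its norm has no atom at $1$, since
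the unit sphere meets every linear subspace in a null set of that subspace. By
Lemma~\ref{lem:swap}, $N$ converges jointly with $\bK/\eps$ to an independent Poisson
variable of mean $\lim\nu_0$. Theorem~\ref{thm:full} follows from \eqref{eq:sub} and
\eqref{eq:super} on letting $\eta\to0$.
\end{proof}

The oracle estimator maximizes \eqref{eq:gain} with $\bA=\bJ$ and $\xi_j=0$, so that
$\bK=0$. Stages I and II apply to it as in the case $q=0$, and give the success
probability $e^{-\nu_0}+o(1)$.

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:xi}
Let $q\ge1$. On an enlarged probability space there are a standard $m\times m$ Wishart
matrix $\bH_m$ with $q$ degrees of freedom and i.i.d.\ vectors
$\psi_j\sim\mathsf N(0,\bI_m)$, with $\bH_m$, $(\psi_j)$ and $(\bU,\bW)$ independent,
such that
\[
\xi_j=\bXi\psi_j+\xi_j',\qquad\|\bXi-\bXi_0\|+\max_j|\xi'_j|=o_{\Prob}(\beta),\qquad
\bXi_0=\frac{\sqrt n}k\,\bJ\bLam\bJ^\top\bH_m^{1/2}.
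\]
\end{lemma}

\begin{proof}
Write $\bY=\bY_0\bSig$, where $\bSig=(\bJ\bLam^2\bJ^\top+\sigma^2\bI)^{1/2}$ and $\bY_0$
is standard Gaussian. If $\sigma=0$, we supply the last $m-r$ columns of $\bY_0$
independently. Let $\bY_0=\bQ\bR$ with
$\bR=(\bY_0^\top\bY_0)^{1/2}=\sqrt n(\bI+o_{\Prob}(1))$. Then $\bQ$ has orthonormal
columns, and its largest row norm is $O_{\Prob}(\sqrt{\log n/n})$.

Condition on $(\bU,\bW,\bY_0)$. The matrix $\bF=\bV^\top\bQ$ is standard Gaussian and
independent of $(\bI-\bQ\bQ^\top)\bV$. Put $\bH_m=\bF^\top\bF$. Given $\bF$, the matrix
$(\bI-\bQ\bQ^\top)\bV\bF$ has the law of $(\bI-\bQ\bQ^\top)\bPsi\bH_m^{1/2}$, where
$\bPsi$ is an independent standard Gaussian $n\times m$ matrix with rows $\psi_j$. So we
may write
\[
\bV\bV^\top\bY=\big[\bPsi\bH_m^{1/2}+\bQ\big(\bH_m-\bQ^\top\bPsi\bH_m^{1/2}\big)\big]
\bR\bSig .
\]
The $j$th row of the left side is $k\xi_j$. The first term gives
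$\bXi=k^{-1}\bSig\bR\bH_m^{1/2}=\bXi_0+o_{\Prob}(\beta)$, since $\|\bH_m\|=O_{\Prob}(q)$.
As $\bQ^\top\bPsi=O_{\Prob}(1)$, the second gives
$\max_j|\xi_j'|=O_{\Prob}(q\sqrt{\log n}/k)=o_{\Prob}(\beta)$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $n'\le n$ satisfy $n'\to\infty$ and $n'^2s^r=O(1)$. Among the transpositions of
$\{1,\dots,n'\}$, w.h.p.\ none has zero gain. The number $N$ with positive gain is within
$o(1)$ in total variation of a Poisson variable with random mean $(n'/n)^2\nu$. If $q=0$
and $n'=n$, then $N$ and $(F_{ab})_{a<b}$ are independent in every joint subsequential
limit.
\end{lemma}

\begin{proof}
Take $\bH=\bJ^\top\bH_m\bJ$ in \eqref{eq:nu}. If $q=0$, set $\bH_m$, $\bXi$, $\bXi_0$,
$\psi_j$ and $\xi_j'$ to zero. Since $\|\bXi_0\|/s$ is tight, it suffices to work on the
event $\|\bXi_0\|\le C_2s$ for an arbitrary constant $C_2$. This event depends only on
$\bH_m$.

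\medskip\noindent\textbf{Step I. Removing the dependence.}
The transposition of $i$ and $j$ has gain $-\ip{y_i-y_j}{\hat y_i-\hat y_j}$. Put
\[
x=z_i-z_j,\quad a=\sigma\bJ^\top(w_i-w_j),\quad b=\bJ^\top\bXi_0(\psi_i-\psi_j),\quad
\rho=s\big(1+|w_i-w_j|+|\psi_i-\psi_j|\big),
\]
so that $|a|+|b|\le C\rho$. Define
\[
M_{ij}=\ip{x+a}{x+b}=\Big|x+\frac{a+b}2\Big|^2-\frac{|a-b|^2}4 .
\]
By \eqref{eq:A} and Lemma~\ref{lem:xi}, there is a deterministic $t\to0$ such that w.h.p.\
$\|\bA-\bJ\|\le t$, $\|\bXi-\bXi_0\|\le ts$ and $\max_j|\xi_j'|\le ts$. Then, for all
pairs,
\[
\big|\ip{y_i-y_j}{\hat y_i-\hat y_j}-M_{ij}\big|\le2t(|x|+\rho)^2 .
\]
The inequality $|M_{ij}|\le2t(|x|+\rho)^2$ forces $|x|\le C\rho$. It therefore confines
$x$ to a spherical shell of radius $O(\rho)$ and thickness $O(\sqrt t\rho)$. The vector
$x$ has a bounded density and is independent of $(a,b,\rho)$. So the expected number of
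pairs satisfying this inequality is $O(n'^2s^r\sqrt t)=o(1)$. Hence w.h.p.\ no gain is
zero and $N=N^0:=\sum_{i<j\le n'}I_{ij}$, where $I_{ij}=\mathbf 1\{M_{ij}<0\}$.

\medskip\noindent\textbf{Step II. Poisson approximation.}
Condition on $\bH_m$. We have $I_{ij}=1$ when $x$ lies in a ball of radius $|a-b|/2$
within $C\rho$ of the origin, and $a-b$ has the law of $\sqrt2\,\zeta$. The density of
$x$ is Lipschitz and equals $(4\pi)^{-r/2}/\det\bLam$ at the origin. Therefore
\[
\Expc I_{ij}=\frac{(4\pi)^{-r/2}}{\det\bLam}\cdot\frac{\pi^{r/2}}{\Gamma(1+r/2)}
\cdot\frac{\Expc[|\zeta|^r\mid\bH]}{2^{r/2}}+O(s^{r+1})=\frac{2\nu}{n^2}+O(s^{r+1}),
\]
and $\Expc N^0=(n'/n)^2\nu+o(1)$. For distinct $i,j,l$, integrating first over $z_j$ and
$z_l$ gives $\Expc I_{ij}I_{il}=O(s^{2r})$. By Lemma~\ref{lem:CS}, the error of the
Poisson approximation is $O(n'^3s^{2r})=O(1/n')$.

\medskip\noindent\textbf{Step III. Independence.}
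Let $q=0$ and $n'=n$. Write $\bU=\sqrt{1-\alpha}\,\bU'+\sqrt\alpha\,\bU''$, where
$\alpha=1/\log n$ and $\bU',\bU''$ are independent standard Gaussian matrices. Given
$\bU'$, all the $z_i$ and $w_i$ are independent, and each $z_i$ has density at most
$C\alpha^{-r/2}$. By Lemma~\ref{lem:CS}, the conditional law of $N^0$ is within
$O(\alpha^{-r}/n)$ of the Poisson law with mean $\sum_{i<j}\Expc[I_{ij}\mid\bU']$.

The terms of this sum are at most $C\alpha^{-r/2}n^{-2}$, and terms for disjoint pairs are
independent. So the sum has variance $O(\alpha^{-r}/n)$ and equals
$\nu_0+o_{\Prob}(1)$. Thus $N^0$ is asymptotically independent of $\bU'$. Finally,
bilinearity gives $\Expc(F_{ab}(\bU)-F_{ab}(\bU'))^2\le2\alpha\to0$.
\end{proof}

\section{Useful Facts}

\begin{lemma}[\citealp{HN97}; Theorem 2.1 of \citealp{HN01}, with exponent $2$]
\label{lem:HN}
For a unit Poisson process on $\RR^r$ with $r\ge2$, put $T_D=T(0,De_1)$. There is
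$\mu_r\in(0,\infty)$ such that $T_D/D\to\mu_r$ almost surely and $\Expc T_D/D\to\mu_r$.
Moreover, $\Prob(|T_D-\Expc T_D|>x\sqrt D)\le Ce^{-cx}$ for $0\le x\le cD^{1/11}$.
\end{lemma}

\begin{lemma}[Theorem 1 of \citealp{AGG89}]\label{lem:CS}
Let $Z_1,Z_2,\dots$ be independent. For each pair $e=\{i,j\}$ in a finite family, let
$I_e$ be an indicator that depends only on $Z_i$ and $Z_j$. The total variation distance
between $\sum_eI_e$ and the Poisson law with the same mean is at most
\[
2\sum_{e\cap e'\ne\emptyset}\Expc I_e\,\Expc I_{e'}+2\sum_{|e\cap e'|=1}\Expc I_eI_{e'} .
\]
\end{lemma}

\begin{lemma}[\citealp{PT05}]\label{lem:PT}
Consider a sequence of random vectors of fixed length and identity covariance, whose
coordinates are centered quadratic forms in one centered Gaussian family. If every
coordinate converges in law to $\mathsf N(0,1)$, then the vectors converge in law to
$\mathsf N(0,\bI)$.
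\end{lemma}

\end{document}
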